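# Label differential privacy via untrusted peers: one bit versus two

Claude

*Autonomous unpublished manuscript*

## Abstract

In the peer-to-peer mechanism of Esfandiari, Mirrokni, Syed and Vassilvitskii, each user receives one bit from another user in her cluster and reports one bit to the learner. Its convergence rate is $\epsilon^{-1/2}$ times the non-private rate, but the bit a user receives is almost always someone's true label. We study how far this rate can be improved when users may receive only *keys*, which reveal no more than the learner already knows. With one-bit keys the factor $\epsilon^{-1/2}$ is attainable, and we prove that it is optimal for pure privacy and one-bit reports. A factor $\epsilon^{-1/3}$ is necessary even with approximate privacy and arbitrarily long reports. A second key bit removes the polynomial loss: we construct a mechanism with two-bit keys and one-bit reports that, on large homogeneous clusters, comes within $\tilde O(\epsilon^{-\gamma})$ of the non-private rate for every $\gamma>0$. The construction routes labels through secret induced matchings in a power of a Ruzsa–Szemerédi graph. All guarantees are information-theoretic.

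## 1 Introduction

*Label differential privacy* protects the labels of a training set while treating its features as public. Without a trusted curator, the standard solution is randomized response. On $n$ examples and a class of VC dimension $d$ it has excess risk $O(\epsilon^{-1}\sqrt{d/n})$.

Esfandiari et al. (2021) showed that a little communication among users helps. In their peer-to-peer mechanism, each user obtains a slightly noisy label from a random member of her cluster and reports it in place of her own. For large clusters they obtain excess risk $\tilde O(\epsilon^{-1/2}\sqrt{d/n}+\phi)$, where $\phi$ is the cluster heterogeneity.

As they point out, the $\epsilon$ guarantee holds only against the learner. A peer sees just one bit, but that bit is a true label with probability tending to one. If the users are patients, for example, then each diagnosis is hidden from the analyst by disclosing it to another patient.

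We ask what such short messages can achieve when the guarantee must hold against every party. We study *keyed mechanisms*. One user, the *dealer*, draws correlated random keys and hands one to each member of a group. Each member combines her key with her own label and reports to the learner. Long keys and reports permit secure aggregation, so the question is what a constant number of bits can do.

The answer changes abruptly between one bit and two. One bit can mask a label. With two bits the dealer can also secretly switch a label off, and we show that this suffices to anonymize many labels at once.

| Setting | Excess risk | Comments |
|---|---|---|
| Randomized response | $O(\epsilon^{-1}\sqrt{d/n})$ | No peer messages |
| Esfandiari et al. (2021) | $\tilde O(\epsilon^{-1/2}\sqrt{d/n}+\phi)$ | Peers see nearly true labels |
| Our one-bit mechanism | $O(\epsilon^{-1/2}\sqrt{d/n})+2\phi$ | $\delta=0$, $s\ge1/\epsilon$ |
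| Any one-bit keyed mechanism | $\Omega(\epsilon^{-1/2}\sqrt{d/n})$ | $\delta=0$, one-bit reports |
| Any one-bit keyed mechanism | $\Omega(\epsilon^{-1/3}\sqrt{d/n})$ | $\delta\le\epsilon^3$, any reports |
| Our two-bit mechanism | $\tilde O(\epsilon^{-\gamma}\sqrt{d/n})+2\phi$ | Any $\gamma>0$, $\delta>0$, $s\ge1/\epsilon^2$ |

*Table 1: Summary of results. Here $s$ is the average cluster size, and lower bounds are capped at a constant. Both of our mechanisms use one-bit reports.*

**Our contributions:**

- In Section 4 we give a simple one-bit mechanism that attains the rate of Esfandiari et al. with pure privacy and reveals nothing to peers.
- In Section 5 we give our main construction, a two-bit mechanism whose loss relative to non-private learning is subpolynomial in $1/\epsilon$. It runs in polynomial time.
- In Section 6 we prove that the second bit is necessary. The lower bounds hold for perfectly homogeneous clusters of any size, arbitrary correlations among the keys, any number of adaptive stages, and any learner.

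## 2 Related work

Chaudhuri and Hsu (2011) introduced label differential privacy, and Beimel et al. (2013) showed that a trusted curator can learn every VC class under it. Ghazi et al. (2021) proposed training in stages on fresh users. Chua et al. (2026) proved that, for convex optimization in the local model, a factor $1/\epsilon$ is unavoidable even with interaction.

Shuffling removes this factor with one-bit messages (Cheu et al., 2019), but it needs an anonymous channel, and an unencrypted relay sees nearly true labels. Correlated masks also remove it (Ács and Castelluccia, 2011; Sabater et al., 2022; Pathegama et al., 2026). Those masks and reports are real numbers or residues modulo a growing integer. Zheng et al. (2025) correlate the coins of randomized response across users, and our one-bit mechanism is in the same spirit. We know of no earlier mechanism with keys and reports of constant length whose loss is subpolynomial in $1/\epsilon$.

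A stage of a keyed mechanism is a differentially private analogue of a private simultaneous messages protocol (Feige et al., 1994). Holmgren and Wu (2026) prove lower bounds for the related decomposable randomized encodings, which must reveal the value of a Boolean function and nothing else. We need only a noisy estimate of a mean.

Our construction uses the graphs of Ruzsa and Szemerédi (1978), built from the sets of Behrend (1946). The use of induced matchings to avoid interference on shared channels comes from Birk et al. (1993) and Alon et al. (2012). Our first lower bound uses a mixture decomposition related to the correlation-shifting reduction of Hadar et al. (2019). Our second reveals a random subset of hidden variables, as in Montanari (2008).

## 3 Preliminaries

Labels lie in $\{-1,1\}$, and user $i$ holds $(x_i,y_i)$. For utility, the $n$ examples are drawn independently from a distribution $\mathcal P$. Each $x$ has a given cluster $c_x\in\mathcal C$, and $s=n/|\mathcal C|$. Let $\theta(x)=\mathrm E[Y\mid X=x]$ and $\theta_c=\mathrm E[Y\mid c_X=c]$. For binary labels, the *cluster heterogeneity* of Esfandiari et al. is
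$$\phi=\mathrm E\,|\theta(X)-\theta_{c_X}|.$$
The class $\mathcal H$ has VC dimension $d\ge1$. The risk of $h$ is $R(h)=\Pr[h(X)\ne Y]$, and its *excess risk* is $R(h)-\inf_{h'\in\mathcal H}R(h')$. Throughout, $0<\epsilon\le1$.

**Definition 1 (Keyed mechanism).** A *$b$-bit keyed mechanism* runs in stages. Each user takes part in at most one stage, as a dealer or as a reporter. A stage has three steps.

1. The learner chooses a dealer and a group $G$ of reporters. It also chooses a joint distribution for $b$-bit keys $(r_i)_{i\in G}$ and a *note* $w$, and a randomized reporting rule with finite range for each reporter. These choices may depend on the features, the learner's coins, and everything it has received.
2. The dealer samples the keys and the note. She sends $r_i$ to user $i$ and $w$ to the learner.
3. Each $i\in G$ applies her rule to $(r_i,y_i)$ and sends the report $m_i$ to the learner.

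A stage without keys needs no dealer. The learner's *view* $V$ consists of the features, its coins, and all notes and reports. The mechanism is *$(\epsilon,\delta)$-label differentially private* if
$$\Pr\nolimits_D[V\in O]\le e^\epsilon\Pr\nolimits_{D'}[V\in O]+\delta$$
for all events $O$ and all datasets $D,D'$ that differ in one label.

Whatever a user receives is generated from the learner's earlier view using fresh coins. By post-processing, the same guarantee therefore holds against each user. We assume that parties follow the protocol and do not collude.

Our mechanisms estimate the mean label of each cluster and then call a weighted empirical risk minimizer once. All proofs are in the appendix.

**Definition 2 (Accuracy).** A cluster estimator is *$(V_1,V_2)$-accurate* if, on every fixed vector of $k\ge1$ labels, it is unbiased for their average and has variance at most $V_1/k+V_2/k^2$.

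**Lemma 1.** *Run a $(V_1,V_2)$-accurate estimator independently in each cluster, obtaining estimates $\hat\theta_c$. Let $\tilde h$ maximize $\sum_i\hat\theta_{c_{x_i}}h(x_i)$ over $\mathcal H$. Then the expected excess risk of $\tilde h$ is at most*
$$2\phi+O\Big(\sqrt{(1+V_1+V_2/s)\,d/n}\Big).$$

## 4 One-bit mechanism

Most of the variance of randomized response comes from the random labels that replace true ones. In Algorithm 1 the dealer supplies these labels and tells the learner their approximate sum.

> **Algorithm 1: One-bit mechanism for a cluster of $k$ users**
>
> Let $\lambda=\epsilon/5$.
>
> 1. A uniformly random user is the dealer. She sends each other user an independent uniform sign $r_i$.
> 2. She sends the learner $w=\sum_ir_i+\mathrm{Laplace}(2)$.
> 3. User $i$ reports $m_i=y_i$ with probability $\lambda$, and $m_i=r_i$ otherwise.
> 4. The learner returns $\big(\sum_im_i-(1-\lambda)w\big)/(\lambda(k-1))$.
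>
> If $k=1$, the user draws her own sign and the learner returns $m_1/\lambda$.

**Theorem 1 (One-bit privacy and utility).** *Algorithm 1 is $(\epsilon,0)$-label differentially private and $(O(1/\epsilon),O(1/\epsilon^2))$-accurate. If $s\ge1/\epsilon$, the expected excess risk of $\tilde h$ is at most $O(\sqrt{d/(\epsilon n)})+2\phi$.*

## 5 Two-bit mechanism

A two-bit key consists of a mask $r_i\in\{-1,1\}$ and a switch $e_i\in\{0,1\}$. User $i$ reports $r_iy_i^{e_i}$. If the dealer discloses the product of the masks in a set of users, the learner obtains the product of the labels that are switched on in that set. We call such a set a *check*.

A check with exactly one user switched on delivers a label anonymously. Disjoint checks of size $1/\epsilon$ use only an $\epsilon$ fraction of the labels, which again gives the rate $\sqrt{d/(\epsilon n)}$. To do better, the checks must overlap without interfering. So the users who are switched on should form an *induced matching* with the checks that carry their labels.

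Ruzsa–Szemerédi graphs have many large induced matchings. One such graph is not enough, because a learner who knows the other labels can test which matching is in use. We therefore weaken each transmission and nest independent matchings recursively. We also center the labels, since otherwise their bias would expose the matched checks. Each stage supplies the center for the next.

**Parameters.** Given $\delta\in(0,1)$, let
$$L=\log(e/\epsilon),\qquad p=\lceil\log_2(2n/\delta)\rceil,\qquad q=\big\lceil\exp\big(L^{2/3}+\sqrt{L\log p}\big)\big\rceil.$$
By Behrend (1946), for an absolute constant $C_0$ there is a set $A$ of $q$ integers in $[1,qe^{C_0\sqrt{\log q}}]$ in which $a'+a''=2a$ implies $a=a'=a''$. Let
$$N=\big\lceil64p^2qe^{C_0\sqrt{\log q}}\big\rceil,\qquad K=N/q,\qquad\eta=\frac1{16pq}.$$
Since $A\subseteq[1,N/64]$, the same implication holds modulo $N$. Finally, let $J_0$ be the largest integer with $N^{J_0/2}\le1/\epsilon$, and put
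$$B=\lceil8NK^{2J_0}/\eta^2\rceil,\qquad\Gamma=32pB.$$

**The graph.** At depth $j$, both *checks* and *positions* are indexed by $\mathbb Z_N^j$. Check $l$ is adjacent to position $u$ if every coordinate of $l-u$ lies in $A$. We write $i\sim l$ if user $i$ sits at a position adjacent to $l$.

The random matching $\mathcal M_j$ is defined recursively. The matching $\mathcal M_0$ joins the only check to the only position. To draw $\mathcal M_{j+1}$, draw a uniform $x\in\mathbb Z_N$ and independent copies $(\mathcal M_j^a)_{a\in A}$ of $\mathcal M_j$, and let
$$\mathcal M_{j+1}=\big\{\big((x+2a,l),(x+a,u)\big):a\in A,\ (l,u)\in\mathcal M_j^a\big\}.$$
Thus $\mathcal M_j$ consists of $q^j$ adjacent pairs.

> **Algorithm 2: A block of depth $j\le J_0$ with center $\nu\in[-1,1]$**
>
> There are $W_j=\lceil N^{-j/2}/\epsilon\rceil$ reporters at each position.
>
> 1. The dealer secretly draws $\mathcal M_j$. She sets every $e_i=0$ and draws an independent uniform sign $z_l$ for each unmatched check.
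> 2. She treats each $(l,u)\in\mathcal M_j$ independently. With probability $\eta$, she sets $z_l=1$ and sets $e_i=1$ for one uniformly random user $i$ at $u$. Otherwise she draws a sign $z_l$ with mean $-\eta\nu/(1-\eta)$.
> 3. She draws independent uniform signs $r_i$ and sends $(r_i,e_i)$ to user $i$. Her note consists of $w_l=z_l\prod_{i\sim l}r_i$ for all checks $l$.
> 4. User $i$ reports $m_i=r_iy_i^{e_i}$.
> 5. The learner computes $\chi_l=w_l\prod_{i\sim l}m_i$ and returns $\nu+(\eta q^j)^{-1}\sum_l\chi_l$.

> **Algorithm 3: Two-bit mechanism for a cluster of $k$ users**
>
> 1. If $\epsilon k<\Gamma$, run Algorithm 1 and stop. Otherwise let $J\le J_0$ be the largest integer with $\Gamma N^{J/2}\le\epsilon k$.
> 2. Assign the users to the roles below by a uniformly random permutation, known to the learner. Each stage has one dealer, and leftover users are idle. Let $\nu_0=0$.
> 3. In stage $j=0,\dots,J-1$, run $6pB$ independent blocks of depth $j$ with center $\nu_j$. Average their outputs in $6p$ batches of $B$. Let $\nu_{j+1}$ be a median of the averages, clipped to $[-1,1]$.
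> 4. In stage $J$, run $\lfloor\epsilon k/(4N^{J/2})\rfloor$ independent blocks of depth $J$ with center $\nu_J$. Return the average of their outputs.

**Theorem 2 (Two-bit privacy).** *Algorithm 3 is $(\epsilon,\delta)$-label differentially private.*

**Theorem 3 (Two-bit utility).** *Algorithm 3 is $(O(\Gamma^2),O(\Gamma^2/\epsilon^2))$-accurate, where*
$$\Gamma=\exp\Big(O\big(L^{2/3}+\sqrt{L\log p}+\log p\big)\Big).$$
*Consequently the expected excess risk of $\tilde h$ is at most*
$$O\left(\Gamma\sqrt{\frac dn\Big(1+\frac1{\epsilon^2s}\Big)}\right)+2\phi.$$

### 5.1 Discussion

For every fixed $\gamma\in(0,1)$ we have $\Gamma=O(\epsilon^{-\gamma}p^{O(1/\gamma)})$, which gives the last row of Table 1. If $n/\delta$ is polynomial in $1/\epsilon$, then $\Gamma=\exp(O(\log^{2/3}(e/\epsilon)))$. At every cluster size, the mean squared error is within $O(\Gamma^2)$ of $1/k+1/(\epsilon k)^2$. This is what a trusted curator achieves for a population mean with the Laplace mechanism.

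There are $O(L^{1/3})$ stages, and the notes in Algorithm 2 contain at most one bit per reporter. Reporters follow a fixed rule, and their keys are independent of all labels.

The trust assumption differs from that of Esfandiari et al. No single party learns more than the privacy guarantee allows, but a dealer who colludes with the learner exposes the labels that she switched on.

## 6 Lower bound

We now show that no use of one-bit keys can match Theorem 3. Let $\mathcal X=\{1,\dots,d\}$, let each point be its own cluster, and let $\mathcal H$ contain all classifiers on $\mathcal X$. Then $\phi=0$ for every distribution.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every one-bit keyed mechanism and every classifier computed from the learner's view, there is a distribution with uniform marginal on $\mathcal X$ under which the expected excess risk is at least*

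*(a) $c\min\{1,\ep silon^{-1/2}\sqrt{d/n}\}$, if the mechanism is $(\epsilon,0)$-label differentially private and each report is one bit;*

*(b) $c\min\{1,\epsilon^{-1/3}\sqrt{d/n}\}$, if the mechanism is $(\epsilon,\delta)$-label differentially private with $\delta\le\epsilon^3$.*

Part (a) shows that the rate $\sqrt{d/(\epsilon n)}$ of Algorithm 1 is optimal in its setting. Part (b) and Theorem 3 separate one bit from two under the same privacy definition.

Arguments for local privacy do not apply here, because correlated keys can make the contributions of different users add coherently. For part (b) we reveal labels to the learner gradually. With one-bit keys, a large Fisher information must then grow at a rate proportional to its square. It would become infinite before all labels were revealed.

Theorem 4 concerns Definition 1. It does not cover peers who pass labels to each other, as in the original mechanism. Nor does it cover a dealer who continues to interact with the learner after the reports arrive, since noisy reports can then support secure two-party computation (Crépeau and Kilian, 1988).

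## 7 Conclusion

The peer-to-peer rate $\sqrt{d/(\epsilon n)}$ can be achieved without showing labels to peers. With one-bit keys a polynomial loss in $1/\epsilon$ is unavoidable, and with two-bit keys it is not.

We have not closed the gap between the exponents $1/3$ and $1/2$ for general one-bit keyed mechanisms. We also do not know whether the factor $\Gamma$ can be made constant, or whether Theorem 3 can be matched in a single stage or with $\delta=0$. The constants in the two-bit construction are large, so it shows what is possible rather than what is practical.

## A Analysis of the one-bit mechanism

### A.1 Proof of Lemma 1

Since $R(h)=\frac12(1-\mathrm E[\theta(X)h(X)])$, the excess risk is at most
$$\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\hat\theta_{c_{x_i}}h(x_i)-\mathrm E[\theta(X)h(X)]\Big|.$$
Let cluster $c$ contain $n_c\ge1$ users, let $\bar\theta_c$ be their average value of $\theta(x_i)$, and let $\xi_c=\hat\theta_c-\bar\theta_c$. For $i$ in cluster $c$, write
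$$\hat\theta_c=\theta(x_i)+(\bar\theta_c-\theta(x_i))+\xi_c.$$
The first term contributes $O(\sqrt{d/n})$ in expectation, by VC uniform convergence. The second contributes at most $2\phi$, because
$$\sum_{i\in c}|\bar\theta_c-\theta(x_i)|\le2\sum_{i\in c}|\theta_c-\theta(x_i)|.$$

Given the features, the $\xi_c$ are independent and centered, with $n_c^2\mathrm E\xi_c^2\le(1+V_1)n_c+V_2$. Symmetrize them with independent signs, and condition on the $\xi_c$. The resulting process $\sum_c\pm\xi_c\sum_{i\in c}h(x_i)$ is sub-Gaussian, with squared metric at most
$$\sum_c\xi_c^2n_c\sum_{i\in c}(h(x_i)-h'(x_i))^2$$
by Cauchy–Schwarz. This is a squared $L_2$ metric for a measure of total mass $\sum_cn_c^2\xi_c^2$.

Under any probability measure, the $L_2$ covering number of $\mathcal H$ at radius $t\le1$ is $(2/t)^{O(d)}$. Dudley's inequality therefore bounds the expected supremum by $O\big((d\sum_cn_c^2\xi_c^2)^{1/2}\big)$; see Vershynin (2018, Chapter 8) for both facts. Jensen's inequality and division by $n$ finish the proof. ∎

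### A.2 Proof of Theorem 1

Fix a reporter $i$. The joint law of the note and the other reports does not depend on $y_i$. Changing $r_i$ changes the density of the note by a factor of at most $e$. So, given the note and the other reports, each value of $r_i$ has probability at least $1/(1+e)>1/4$. Changing $y_i$ therefore changes the conditional probability of any report by a factor of at most $1+4\lambda/(1-\lambda)\le e^\epsilon$.

For $k\ge2$, condition on the choice of dealer. The variables $m_i-(1-\lambda)r_i$ are independent, with means $\lambda y_i$ and second moments at most $4\lambda+\lambda^2$. Hence the estimate is unbiased for the reporters' average label, with variance at most
$$\frac5{\lambda(k-1)}+\frac8{\lambda^2(k-1)^2}.$$
Omitting a uniformly random user adds no bias and adds variance at most $1/(k-1)^2$. For $k=1$ the estimate is unbiased with variance at most $\lambda^{-2}$. Now apply Lemma 1. ∎

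## B Analysis of the two-bit mechanism

### B.1 The output of a block

Let $\bar y_u$ be the average label at position $u$.

**Lemma 2.** *Fix the labels of a block. Given $\mathcal M_j$, the signs $\chi_l$ are independent. The mean of $\chi_l$ is $\eta(\bar y_u-\nu)$ if $(l,u)\in\mathcal M_j$, and $0$ if $l$ is unmatched. The reports and the note can be simulated from $\chi$ without access to the labels.*

*Proof.* We first show that the matching is induced. Suppose that a matched check is adjacent to a matched position. Their first coordinates are $x+2a$ and $x+a'$, with $2a-a'\in A$. Hence $a=a'$, so both come from the same recursive copy. By induction they are matched to each other.

We have $\chi_l=z_l\prod_{i\sim l}y_i^{e_i}$, and only users at matched positions can be switched on. So for a matched pair $(l,u)$, the sign $\chi_l$ depends only on that pair's coins. Its mean is $\eta\bar y_u-\eta\nu$. Each unmatched check is multiplied by an independent uniform sign.

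Finally, the masks make $m$ uniform and independent of $\chi$, and $w_l=\chi_l\prod_{i\sim l}m_i$. ∎

### B.2 Privacy of a block

We use the following inequality of Rio (2009). For $p\ge2$ and martingale differences $D_1,D_2,\dots$,
$$\Big\|\sum_tD_t\Big\|_p^2\le(p-1)\sum_t\|D_t\|_p^2.\tag{1}$$

**Lemma 3.** *Let $\xi_1,\xi_2,\dots$ be at most $q$ independent centered variables with $\|\xi_t\|_p\le\alpha$, where $2\sqrt{pq}\,\alpha\le1$. Let $\Pi=\prod_t(1+\xi_t)$. Then*
$$\|\Pi-1\|_p\le2\sqrt{pq}\,\alpha,\qquad\Big\|\Pi-1-\sum_t\xi_t\Big\|_p\le2pq\,\alpha^2.$$

*Proof.* The partial products satisfy $\Pi_t-1=\sum_{t'\le t}\Pi_{t'-1}\xi_{t'}$. Suppose that all earlier partial products have norm at most $2$. Then independence and (1) give $\|\Pi_t-1\|_p\le2\sqrt{pq}\,\alpha\le1$. The first bound follows by induction. For the second, apply (1) to $\sum_t(\Pi_{t-1}-1)\xi_t$. ∎

For distributions $P,Q$, let $\mathrm D_\epsilon(P,Q)=\sup_O\big(P(O)-e^\epsilon Q(O)\big)$.

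**Lemma 4.** *Fix a user $i$ in a block of depth $j$ with center $\nu$. Draw the other labels independently with mean $\mu$, where $|\mu-\nu|\le N^{-j/2}$. Given those labels, let $P_\pm$ be the law of $\chi$ when $y_i=\pm1$. Then $\mathrm E\,\mathrm D_\epsilon(P_+,P_-)\le2^{-p}$, and the same holds with the signs exchanged.*

*Proof.* Keep $W=W_j$ users at each position. For $t\le j$, let $1+X_t(\chi,y)$ be the density of $\chi$ in a block of depth $t$, relative to the uniform distribution. By Lemma 2, $X_0=\eta\chi(\bar y-\nu)$ and
$$1+X_{t+1}=\frac1N\sum_{x\in\mathbb Z_N}\prod_{a\in A}\big(1+X_t(\chi^{x+2a},y^{x+a})\big).\tag{2}$$
Here a superscript selects the checks or positions with that first coordinate.

All norms below are taken with $\chi$ uniform and, independently, all labels i.i.d. with mean $\mu$. Since $1+X_t$ is a density, $\mathrm E_\chi X_t=0$ for every $y$. The factors in each product in (2) are independent.

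*Step 1: the mean over labels.* Let $\bar X_t=\mathrm E_yX_t$, which also satisfies (2). We have $\|\bar X_0\|_p\le\eta N^{-j/2}$ and $2\sqrt{pq}\le\sqrt N$. Induction with Lemma 3 gives
$$\|\bar X_t\|_p\le\eta N^{(t-j)/2}\qquad(t\le j).\tag{3}$$

*Step 2: the density stays close to one.* We show by induction that $\|X_t\|_p\le2\eta$. This holds at $t=0$. Assume it for some $t<j$.

By Lemma 3, the terms of degree at least two in (2) have total norm at most $2pq(2\eta)^2=\eta/2$. Each pair $(l,u)\in\mathbb Z_N^2$ with $l-u\in A$ occurs in (2) exactly once. Writing $X_t^\circ=X_t-\bar X_t$, the linear terms are therefore
$$\frac qN\sum_l\bar X_t(\chi^l)+\frac1N\sum_l\sum_{u:\,l-u\in A}X_t^\circ(\chi^l,y^u).$$
By (1) and (3), the first part has norm at most $\sqrt{pq}\,\|\bar X_t\|_p\le\eta$.

The function $X_t^\circ$ has norm at most $4\eta$ and is centered in each argument separately. Apply (1) to the sum over $u$, and then to the sum over $l$. The second part has norm at most
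$$\frac1N\sqrt{pN}\sqrt{pq}\cdot4\eta\le\frac\eta2,$$
because $N\ge64p^2q$. The three bounds add up to $2\eta$.

*Step 3: the influence of one label decays.* Consider the nested sub-blocks containing user $i$. The function $X_t$ is affine in $y_i$; let $Z_t$ be its slope. Then $\|Z_0\|_p=\eta/W$ and $\mathrm E_\chi Z_t=0$. If user $i$ has first coordinate $u$ at depth $t+1$, differentiating (2) gives
$$Z_{t+1}=\frac1N\sum_{a\in A}Z_t(\chi^{u+a},y^u)\,\Pi_a.$$
Here $\Pi_a$ is the product of the other $q-1$ factors for $x=u-a$. It is independent of $(\chi^{u+a},y^u)$, and $\|\Pi_a-1\|_p\le4\eta\sqrt{pq}$ by Step 2 and Lemma 3.

Write $\Pi_a=1+(\Pi_a-1)$. Use (1) on the first resulting sum and the triangle inequality on the second:
$$\|Z_{t+1}\|_p\le\frac{\sqrt{pq}\,(1+4\eta q)}N\|Z_t\|_p\le N^{-1/2}\|Z_t\|_p.$$
Hence $\|Z_j\|_p\le\eta N^{-j/2}/W\le\eta\epsilon$.

*Step 4: conclusion.* Let $X^\pm$ be $X_j$ with $y_i$ set to $\pm1$. Then $X^+-X^-=2Z_j$, and $\|X^\pm\|_p\le\|X_j\|_p+2\|Z_j\|_p\le4\eta\le1/8$. Moreover,
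$$\mathrm E\,\mathrm D_\epsilon(P_+,P_-)=\mathrm E\big(1+X^+-e^\epsilon(1+X^-)\big)_+\le\mathrm E\big(2|Z_j|-\epsilon(1+X^-)\big)_+.$$
The last integrand is at most $2|Z_j|$, and it vanishes unless $|Z_j|>\epsilon/4$ or $|X^-|>1/2$. By Markov's inequality, that event has probability at most $2\cdot4^{-p}$. Cauchy–Schwarz bounds the expectation by $2\eta\epsilon\sqrt2\cdot2^{-p}\le2^{-p}$. The other direction is symmetric. ∎

### B.3 Proof of Theorem 3

We first check that there are enough users. A block of depth $j\le J_0$ has at most $2N^{j/2}/\epsilon$ reporters. Including dealers, the stages before $J$ use at most
$$\frac{13pB}\epsilon\sum_{j<J}N^{j/2}\le\frac{13pBN^{J/2}}\epsilon\le\frac{13k}{32}$$
users. The last stage uses at most $k/2+1$, and $k\ge32$.

Let
$$v_j=\frac{N^j}{\eta^2q^{2j}}=\frac{K^{2j}}{\eta^2N^j}\le\frac B{8N^{j+1}}.\tag{4}$$
Condition on a block's labels, center and matching. By Lemma 2, its output has variance at most $v_j$, and its mean is the average label at the matched positions. This mean does not depend on the center.

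Let the last stage have $g$ blocks, so that $g\ge\epsilon k/(8N^{J/2})$. The matchings are independent of the permutation. Hence the users at matched positions form a uniformly random subset of the cluster, of a fixed size at least $gq^J$. Their average label is unbiased and has variance at most $1/(gq^J)\le v_J/g$. So the final estimate is unbiased, with variance at most $2v_J/g$.

The maximality of $J$ gives $N^{-(J+1)/2}\le\epsilon+\Gamma/(\epsilon k)$. Therefore
$$\frac{2v_J}g\le\frac{2B}{\epsilon kN^{(J+1)/2}}\le\Gamma^2\Big(\frac1k+\frac1{\epsilon^2k^2}\Big).$$
If instead $\epsilon k<\Gamma$, Theorem 1 gives variance $O(\Gamma/(\epsilon k)^2)$.

It remains to bound $\Gamma$. We have $J_0\le2L/\log q$ and $\log K=O(\log p+\sqrt{\log q})$. Thus
$$\log\Gamma=O\Big(\log q+\log p+\frac L{\sqrt{\log q}}+\frac{L\log p}{\log q}\Big)=O\big(L^{2/3}+\sqrt{L\log p}+\log p\big).$$
Lemma 1 gives the excess risk. ∎

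### B.4 Proof of Theorem 2

Clusters are processed independently, so it suffices to consider one cluster. By Theorem 1 we may assume that $\epsilon k\ge\Gamma$.

Fix two label vectors that differ at user $i$, and condition on her role in the permutation. If she does not report, the two views have the same law. Otherwise she has a fixed place in a block of some stage $j$.

The permutation and the earlier stages have the same law under both inputs. Given these and the vector $\chi$ of her block, the rest of the view can be simulated without $y_i$. So the divergence $\mathrm D_\epsilon$ between the two views is at most
$$\mathrm E\,\mathrm D_\epsilon(P_+,P_-),\tag{5}$$
or the same expression with the signs exchanged. The expectation is over the arrangement of the other labels and over the center $\nu_j$.

Let $\mu$ be the average of the other $k-1$ labels. Their arrangement is distributed as $k-1$ i.i.d. signs with mean $\mu$, conditioned on having average exactly $\mu$. The corresponding count is a mode of its binomial distribution, so it has probability at least $1/k$. Since the divergence is nonnegative, (5) is at most $k$ times its value under i.i.d. labels.

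Under i.i.d. labels, $\nu_j$ is independent of the labels in user $i$'s block. We claim that
$$\Pr\big[|\nu_j-\mu|>N^{-j/2}\big]\le2^{-p}.$$
This is immediate for $j=0$. For $j\ge1$, condition on $\nu_{j-1}$. The block outputs in stage $j-1$ are independent, with mean $\mu$ and variance at most $v_{j-1}+q^{-(j-1)}\le2v_{j-1}$. By (4), each batch average has variance at most $1/(4N^j)$. By Chebyshev's inequality it misses $\mu$ by more than $N^{-j/2}$ with probability at most $1/4$. By Hoeffding's inequality the median does so with probability at most $e^{-3p/4}\le2^{-p}$. Clipping cannot increase the error, which proves the claim.

By the claim and Lemma 4, (5) is at most $2k\cdot2^{-p}\le\delta$. ∎

## C Hardness result

### C.1 Information in one stage

Consider a single stage. The keys $r_i\in\{0,1\}$ have an arbitrary joint law. The labels are independent of each other and of the keys, with means $\theta_i\in[-\frac12,\frac12]$. The score of label $i$ is $\zeta_i=y_i/(1+\theta_iy_i)$. It is centered, and $|\zeta_i|\le2$. For a set $U$ of reporters, define
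$$\mathcal I(U)=\mathrm E\Big(\mathrm E\Big[\sum_{i\in U}\zeta_i\,\Big|\,m\Big]\Big)^2.$$
For disjoint sets, $\mathcal I(U\cup U')\le2\mathcal I(U)+2\mathcal I(U')$.

For one user, whose index we often omit, let $F_{r,y}$ be the law of her report given key $r$ and label $y$. Let
$$F_r=\mathrm E_yF_{r,y},\qquad\Delta_r=\tfrac12(F_{r,+}-F_{r,-}).$$
Then $\Delta_r(a)=\mathrm E[\zeta_i\mathbf 1\{m_i=a\}\mid r_i=r]$. In particular, $\sum_a\Delta_r(a)=0$ and $|\Delta_r|\le2F_r$.

Replacing the subscript $r$ by $\pi\in[0,1]$ denotes the mixture with weight $\pi$ on key $1$. Put $\bar\pi=\Pr[r_i=1]$ and
$$\lambda_i=\bar\pi\|\Delta_1\|_1+(1-\bar\pi)\|\Delta_0\|_1.$$
Reports of probability zero are omitted from all sums.

**Lemma 5.** $\mathcal I(U)\le2\sum_{i\in U}\lambda_i$.

*Proof.* Let $\sigma_i=\mathrm E[\zeta_i\mid r,m]=\Delta_{r_i}(m_i)/F_{r_i}(m_i)$. Given $r$, these variables are independent and centered. Also $\mathrm E\sigma_i^2\le2\mathrm E|\sigma_i|=2\lambda_i$. By Jensen's inequality, $\mathcal I(U)\le\mathrm E(\sum_{i\in U}\sigma_i)^2\le2\sum_{i\in U}\lambda_i$. ∎

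**Lemma 6.** *If the stage is $(\epsilon,0)$-label differentially private and all reports are bits, then $\mathcal I(U)=O(\epsilon|U|)$.*

*Proof.* Call $\pi$ *admissible* for a user if $F_{\pi,+}$ and $F_{\pi,-}$ are pointwise within a factor $e^\epsilon$. Since $e^\epsilon\le1+2\epsilon$, this implies
$$|\Delta_\pi|\le\epsilon F_\pi,\qquad F_{\pi,y}\le(1+2\epsilon)F_\pi.$$
By privacy, the conditional probability that $r_i=1$ given any set of other reports is admissible. This holds whether the other labels are fixed or independently random. In particular, $\bar\pi$ is admissible.

Let $\beta_y=F_{1,y}(1)-F_{0,y}(1)$ and $\beta=\mathrm E_y\beta_y$. If $|\beta_+-\beta_-|\le16\epsilon$, then
$$\lambda_i\le\|\Delta_{\bar\pi}\|_1+\|\Delta_1-\Delta_0\|_1\le17\epsilon.$$
Lemma 5 covers these users. So assume that $|\beta_+-\beta_-|>16\epsilon$ throughout $U$.

Rename each user's keys so that $\beta\ge0$, and let $y^*$ maximize $\beta_y$. Each label has probability at least $1/4$, so $\beta_{y^*}-\beta>4\epsilon$. Hence $t=1-\beta/\beta_{y^*}$ lies in $(4\epsilon,1]$. Define $H$ by
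$$F_r=(1-t)F_{r,y^*}+tH.$$
By the choice of $t$, the function $H$ does not depend on $r$. For every admissible $\pi$ we have $tH\ge(t-2\epsilon)F_\pi$. Thus $H$ is a probability distribution, and $H\ge F_\pi/2$.

We may therefore generate $(r,m)$ in a second way. Flag each $i\in U$ independently with probability $t_i$, and let $f_i$ be the indicator of her flag. A flagged user reports a sample from $H_i$. An unflagged user in $U$ applies her rule with the label $y_i^*$. Users outside $U$ behave as before. Put
$$\xi_i=\frac{f_i\,\Delta_{r_i}(m_i)}{t_iH_i(m_i)}.$$
Then $\mathrm E[\xi_i\mid r,m]=\sigma_i$. By Jensen's inequality,
$$\mathcal I(U)\le\mathrm E\Big(\sum_{i\in U}\mathrm E[\xi_i\mid f,m]\Big)^2=\mathrm E\Big(\sum_{i\in U}\frac{f_i\,\Delta_{\pi_i}(m_i)}{t_iH_i(m_i)}\Big)^2,$$
where $\pi_i=\Pr[r_i=1\mid f,m]$.

Flagged reports are independent of the keys. So $\pi_i$ depends only on $f$ and the unflagged reports, and it is admissible when $i$ is flagged. Given $f$ and the unflagged reports, the summands are independent and centered. A flagged summand has conditional second moment
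$$\sum_a\frac{\Delta_{\pi_i}(a)^2}{t_i^2H_i(a)}\le\frac{2\epsilon^2}{t_i^2}.$$
Hence $\mathcal I(U)\le\sum_{i\in U}2\epsilon^2/t_i\le\epsilon|U|/2$. ∎

**Lemma 7.** *Let $\delta_i=\mathrm E\big(|\mathrm E[\zeta_i\mid m,y_{-i}]|-\epsilon\big)_+$. For arbitrary reporting rules,*
$$\mathcal I(U)=O\Big(\sum_{i\in U}\big(\epsilon^{2/3}+\delta_i/\epsilon^2\big)\Big).$$

*Proof.* By Lemma 5 we may assume that $\lambda_i>16(\epsilon^{2/3}+\delta_i)$ throughout $U$.

*Step 1: one user.* Fix $T\subseteq U$ and $i\in U\setminus T$, and let $\mathcal G$ be generated by $(m_{-i},y_T)$. Define
$$\pi=\mathrm E[r_i\mid\mathcal G],\qquad\rho=\mathrm E[r_i\mid\mathcal G,m_i],\qquad\rho'=\mathrm E[r_i\mid\mathcal G,m_i,y_i],$$
$$S_i=\mathrm E[\zeta_i\mid\mathcal G,m_i],\qquad g_i=\mathrm E[S_i\rho\mid\mathcal G],\qquad v_i=\mathrm E[(\rho'-\rho)^2\mid\mathcal G].$$
We claim that, for an absolute constant $C$ and with $0/0=0$,
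$$\mathrm E\big[S_i^2+g_i^2/v_i\big]\le M_i:=C\big(\epsilon^{2/3}+\delta_i/\epsilon^2\big).\tag{6}$$

By Bayes' rule, $\rho=\pi F_1/F_\pi$ and $S_i=\Delta_\pi/F_\pi$, both evaluated at $m_i$. Let $\ell(\pi)=\|\Delta_\pi\|_1=\mathrm E[|S_i|\mid\mathcal G]$. Jensen's inequality and $|S_i|\le2$ give
$$\mathrm E(\ell(\pi)-\epsilon)_+\le\delta_i,\qquad\ell(\bar\pi)\le\epsilon+\delta_i\le\frac{\lambda_i}{16},\qquad\mathrm E\ell(\pi)^2\le\mathrm ES_i^2\le2\epsilon^2+4\delta_i.\tag{7}$$

If $\pi\in\{0,1\}$ then $g_i=0$, so consider $0<\pi<1$. Let $\kappa(\pi)$ be the conditional mean, given $\mathcal G$, of $|\mathrm{Cov}(r_i,\zeta_i\mid\mathcal G,m_i)|$. Direct calculation gives three expressions for it:
$$\kappa(\pi)=\|\pi\Delta_1-\rho\Delta_\pi\|_1=\|(1-\pi)\Delta_0-(1-\rho)\Delta_\pi\|_1=\pi(1-\pi)\Big\|\frac{F_0\Delta_1-F_1\Delta_0}{F_\pi}\Big\|_1.$$
The covariance equals $\mathrm E[(\rho'-\rho)\zeta_i\mid\mathcal G,m_i]$, so $\kappa(\pi)\le2\sqrt{v_i}$.

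The two summands of $\lambda_i$ differ by at most $\ell(\bar\pi)$, so each is at least $15\lambda_i/32$. Either $\pi\ge\bar\pi$ or $1-\pi\ge1-\bar\pi$. The first two expressions for $\kappa$ therefore give
$$\kappa(\pi)\ge15\lambda_i/32-\ell(\pi).$$
In particular, $\kappa(\bar\pi)\ge\lambda_i/4$. We now distinguish two cases.

*Case 1: $\ell(\pi)\le\lambda_i/8$.* Here $\kappa(\pi)\ge\lambda_i/4$ and $|g_i|\le\ell(\pi)$. Hence $g_i^2/v_i\le64\ell(\pi)^2/\lambda_i^2$.

*Case 2: $\ell(\pi)>\lambda_i/8$.* By (7), this case has probability at most $16\delta_i/\lambda_i$. We have $F_\pi\le F_0+F_1$ and $F_{\bar\pi}\ge\bar\pi(1-\bar\pi)(F_0+F_1)$. The third expression for $\kappa$ then gives $\kappa(\pi)\ge\pi(1-\pi)\kappa(\bar\pi)$. Since $\mathrm E[S_i\mid\mathcal G]=0$, we also have
$$|g_i|\le2\,\mathrm E[|\rho-\pi|\mid\mathcal G]=2\pi(1-\pi)\|F_1-F_0\|_1\le4\pi(1-\pi).$$
Hence $g_i^2/v_i\le1024/\lambda_i^2$.

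Combining the cases with (7) gives $\mathrm E[g_i^2/v_i]=O(\epsilon^2/\lambda_i^2+\delta_i/\lambda_i^3)$. Since $\lambda_i\ge\epsilon^{2/3}$, this proves (6).

*Step 2: revealing one label.* For $T\subseteq U$, let $S=\sum_{i\in U\setminus T}S_i$ and $f(T)=\mathrm ES^2$. Thus $f(\emptyset)=\mathcal I(U)$.

Fix $i\in U\setminus T$, and let $Y'$ be the sum of $\zeta_j$ over $j\in U\setminus(T\cup\{i\})$. Given $r_i$, the pair $(m_i,y_i)$ is independent of $(Y',\mathcal G)$. Because $r_i$ is a single bit, there are $\mathcal G$-measurable variables $a_i,b_i$ with
$$\mathrm E[Y'\mid\mathcal G,r_i,m_i,y_i]=a_i+b_ir_i.$$
Therefore $S-S_i=a_i+b_i\rho$ and $f(T\cup\{i\})=\mathrm E(a_i+b_i\rho')^2$. It follows that
$$\mathrm E[SS_i]=\mathrm E[S_i^2+b_ig_i],\tag{8}$$
$$f(T\cup\{i\})-f(T)=-2\,\mathrm E[SS_i]+\mathrm E[S_i^2+b_i^2v_i].\tag{9}$$

*Step 3: revealing labels gradually.* Put each element of $U$ into $T$ independently with probability $t<1$. Let
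$$I(t)=\mathrm E_Tf(T),\qquad Q(t)=\mathrm E_T\sum_{i\in U\setminus T}\mathrm E[S_i^2+b_i^2v_i],\qquad M=\sum_{i\in U}M_i.$$
Differentiating the polynomial $I$ and using (9),
$$(1-t)I'(t)=\mathrm E_T\sum_{i\in U\setminus T}\big(f(T\cup\{i\})-f(T)\big)=-2I(t)+Q(t).$$
Sum (8) over $i\in U\setminus T$, average over $T$, and apply Cauchy–Schwarz together with (6). This gives
$$I(t)^2\le(1-t)\,M\,Q(t).$$
So $\Phi(t)=I(t)/(1-t)^2$ satisfies
$$\Phi'(t)=\frac{Q(t)}{(1-t)^3}\ge\frac{\Phi(t)^2}M.$$
If $\Phi(0)>0$, then $0<1/\Phi(t)\le1/\Phi(0)-t/M$ for every $t<1$. Hence $\mathcal I(U)=\Phi(0)\le M$. ∎

### C.2 Proof of Theorem 4

Let $X$ be uniform, and let labels at the point $x$ have mean $\theta_x\in[-\frac12,\frac12]$. The Fisher information of the view about $\theta_x$ is
$$I_x=\mathrm E\Big(\mathrm E\Big[\sum_{i:\,x_i=x}\zeta_i\,\Big|\,V\Big]\Big)^2.$$
Put $\tau=\epsilon$ in part (a) and $\tau=\epsilon^{2/3}$ in part (b). We show that $I_x\le C\tau n/d$ for an absolute constant $C$.

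Let $\mathcal F_j$ be the view just before the reports of stage $j$, including that stage's note. Given $\mathcal F_j$, the stage satisfies the assumptions of Section C.1. Later stages depend on its labels only through its reports, and users who never report have zero conditional score. So the score of the view is a sum of martingale differences, one for each stage, and
$$I_x=\mathrm E\sum_j\mathcal I_j(U_j).$$
Here $U_j$ is the set of reporters in stage $j$ with feature $x$, and $\mathcal I_j$ is computed given $\mathcal F_j$.

For part (a), restrict to the event that a given group reports in stage $j$. On this event the law of $\mathcal F_j$ does not depend on that group's labels. Pure privacy of the view therefore implies pure privacy of the stage, for almost every $\mathcal F_j$. Lemma 6 gives the bound on $I_x$.

For part (b), fix the features and all labels except $y_i$. Let $P_\pm$ be densities of the view when $y_i=\pm1$, and let $P$ be their mixture under the law of $y_i$. Then
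$$\Lambda_i:=\mathrm E[\zeta_i\mid V,y_{-i}]=\frac{P_+-P_-}{2P}.$$
Since $P\ge\min(P_+,P_-)$ and $e^\epsilon\le1+2\epsilon$,
$$\mathrm E(|\Lambda_i|-\epsilon)_+\le\frac12\int\big(\max(P_+,P_-)-e^\epsilon\min(P_+,P_-)\big)_+\le\delta.$$
Compute $\delta_i$ as in Lemma 7 in the stage where user $i$ reports, and set $\delta_i=0$ if she never does. She reports at most once, so conditional Jensen gives $\mathrm E[\delta_i\mid x_1,\dots,x_n]\le\delta\le\epsilon^3$. Lemma 7 now gives the bound on $I_x$.

Finally, let
$$\alpha=\tfrac12\min\big\{1,\sqrt{d/(C\tau n)}\big\},$$
and draw $\theta$ uniformly from $\{-\alpha,\alpha\}^d$. The derivative in $\theta_x$ of the probability of any event is at most $\sqrt{I_x}/2$ in absolute value. So changing the sign of $\theta_x$ moves the law of the view by at most $\alpha\sqrt{C\tau n/d}\le1/2$ in total variation.

Any classifier computed from the view therefore disagrees with $\operatorname{sign}(\theta_x)$ at $x$ with probability at least $1/4$. Each disagreement adds $\alpha/d$ to its excess risk. Hence, for some $\theta$, the expected excess risk is at least $\alpha/4$. ∎
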